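\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\avg}{avg}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\nodes}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\wb}{\overline{\mathbf{w}}}
\newcommand{\nm}[1]{\lVert #1\rVert}

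\begin{document}

\title{Sharp Error Bounds for Total Variation Minimization\\ in Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized models can be learnt from small local datasets if statistically similar datasets are pooled. Generalized total variation minimization (GTVMin) does this implicitly, by penalizing differences between model parameters along the edges of a similarity graph. For the squared Euclidean penalty, Jung (2024) bounded how far the learnt parameters in a cluster can be from their average. Under the same assumptions, we multiply this bound by an explicit factor that never exceeds one. For smooth losses, convex or not, the factor turns a linear decay in the connectivity of the cluster into a quadratic decay. For smooth convex losses whose cluster-wise sums grow quadratically, we also bound the full estimation error at every single node. This second bound needs no prior information about the learnt parameters and gives conditions for exact recovery of the clusters. Linear regression instances match both bounds up to universal constants, and non-convex instances attain the first bound with equality.
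\end{abstract}

\begin{IEEEkeywords}
federated learning, clustering, total variation, graph Laplacian, worst-case analysis
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL), many devices train models together while each keeps its own dataset \cite{McMahan}. If the datasets follow different distributions, each device needs a personalized model, yet it may have too little data to train one alone. Clustered FL (CFL) relies on the devices forming groups whose members can share a model.

Generalized total variation minimization (GTVMin) implements CFL without knowing these groups \cite{Sarcheshmeh,JungBook}. It adds to the local losses a penalty for the disagreement between neighbours in a similarity graph. We study the squared Euclidean penalty, for which the closest earlier result is due to Jung \cite[Thm.~1]{Jung}. That theorem bounds the deviation of the learnt parameters from their cluster-wise average, for arbitrary non-negative losses. Two limitations are pointed out in \cite{Jung}. The bound requires a radius $R$ that contains the learnt parameters outside the cluster, and it leaves the error of the average itself uncontrolled. Its tightness is not examined there.

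Other analyses cover different settings. The cluster-wise bounds in \cite{Sarcheshmeh} require the penalty to be a norm. For the squared penalty, \cite{Wang} gives generalization bounds, and \cite{Nassif} describes the regularization bias when every local loss is strongly convex. The recent work \cite{Schnoor} finds the asymptotic test error of least-squares GTVMin for Gaussian mixture data on a fixed graph, with more samples than features at each node. Uniform error bounds for scalar regression on random geometric graphs appear in \cite{Trillos}. For a single cluster and smooth convex losses, bounds follow from the theory of decentralized gradient descent \cite{Yuan}.

{\bf Contribution.} We determine, up to a universal constant, the worst case of the deviation studied in \cite{Jung}. Our upper bound implies \cite[Thm.~1]{Jung} and improves its order for smooth losses. Under an additional convexity assumption, we remove both limitations named above: we bound the full error of each node in terms of the graph and the losses alone. No individual loss needs to be strongly convex, so each node may have fewer samples than features. This bound also comes with a matching lower bound. To our knowledge, these are the first matching upper and lower bounds for GTVMin with the squared penalty on clusters that have a boundary.

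{\bf Outline.} Section~\ref{sec:problem} fixes the setting and recalls the bound of \cite{Jung}. Section~\ref{sec:main} states and discusses three theorems, which are proved in Sections~\ref{sec:proof1}--\ref{sec:proof3}.

\section{Problem Formulation}
\label{sec:problem}

Our assumptions on the local losses are collected in Section~\ref{sec:cfl}, and the relevant graph parameters in Section~\ref{sec:graph}. Section~\ref{sec:gtv} introduces GTVMin and two measures of its error. Throughout, $\nm{\cdot}$ is the Euclidean norm.

\subsection{Clustered Federated Learning}
\label{sec:cfl}

Each node $i\in\nodes=\{1,\ldots,n\}$ has model parameters $\vw^{(i)}\in\mathbb{R}^d$. Its dataset enters only through a local loss $L_i:\mathbb{R}^d\to[0,\infty]$. A cluster is a set $\cl\subseteq\nodes$ of at least two nodes, and $\avg$ denotes the average over $i\in\cl$. We adopt the clustering assumption of \cite{Jung}.

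\begin{assumption}
\label{as:cluster}
There are a vector $\wb=\wb^{(\cl)}\in\mathbb{R}^d$ and a number $\varepsilon\geq0$ with $\sum_{i\in\cl}L_i(\wb)\leq\varepsilon$.
\end{assumption}

A real-valued function $L$ has \emph{curvature at most $M$} if, for each $\vw$, there is a vector $\vg$ with
\begin{equation}
\label{eq:curv}
L(\vw+\vv)\leq L(\vw)+\vg^T\vv+\tfrac{M}{2}\nm{\vv}^2\quad\text{for all }\vv\in\mathbb{R}^d.
\end{equation}
Examples are functions with an $M$-Lipschitz gradient, convex or not, and minima of finitely many such functions. By convention, every loss has curvature at most $\infty$. We let $M\in(0,\infty]$ bound the curvature of $L_i$ for all $i\in\cl$. Since $M=\infty$ is allowed, this is no restriction.

Assumption~\ref{as:cluster} does not identify $\wb$, as the case of zero losses shows. To bound the distance to $\wb$, and only for that purpose, we use a second assumption.

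\begin{assumption}
\label{as:convex}
The losses $L_i$, $i\in\cl$, are convex with $M$-Lipschitz gradients, $M<\infty$, and for some $\mu>0$,
\begin{equation}
\label{eq:growth}
\avg L_i(\wb+\vv)\geq\avg L_i(\wb)+\tfrac{\mu}{2}\nm{\vv}^2\quad\text{for all }\vv\in\mathbb{R}^d.
\end{equation}
\end{assumption}

Here $\wb$ is the model that an oracle would learn by pooling the cluster. We write $K:=M/\mu\geq1$ for the condition number, and measure the heterogeneity within the cluster by a number $\delta\geq\max_{i\in\cl}\nm{\nabla L_i(\wb)}$. By \eqref{eq:curv} and non-negativity, $\delta^2=2M\max_{i\in\cl}L_i(\wb)$ is a valid choice.

{\bf Example.} In local linear regression, node $i$ has $m_i$ data points and $L_i(\vw)=(1/m_i)\nm{\vy^{(i)}-\mX^{(i)}\vw}^2$. The Hessian is $\mH_i=(2/m_i)(\mX^{(i)})^T\mX^{(i)}$, so we can take $M=\max_{i\in\cl}\lambda_{\max}(\mH_i)$. Assumption~\ref{as:convex} holds with $\mu=\lambda_{\min}(\avg\mH_i)$ and the pooled least-squares solution $\wb$ whenever the feature vectors of the whole cluster span $\mathbb{R}^d$. This is possible with one data point per node.

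\subsection{Similarity Graph}
\label{sec:graph}

The similarity graph $(\nodes,\edges)$ is undirected, with weights $A_{i,j}>0$ on edges and $A_{i,j}=0$ otherwise. Let $\mL$ be the Laplacian of the subgraph induced by $\cl$, which we assume to be connected, and let $\lambda_2(\mL)$ be its second smallest eigenvalue. The \emph{boundary degree} of $i\in\cl$ is $b_i:=\sum_{j\notin\cl}A_{i,j}$, and the total boundary weight is $|\partial\cl|:=\sum_{i\in\cl}b_i$. We describe the cluster by any numbers satisfying
\begin{equation}
\label{eq:params}
N\geq|\cl|,\qquad 0<\lambda\leq\lambda_2(\mL),\qquad \beta\geq|\partial\cl|,\qquad b\geq\max_{i\in\cl}b_i,\qquad \bar b\geq|\partial\cl|/|\cl|.
\end{equation}
Our bounds are smallest when all of these hold with equality.

We apply $\mL$ to stacked vectors $\vw=(\vw^{(i)})_{i\in\cl}$ blockwise, that is, $(\mL\vw)^{(i)}=\sum_{j\in\cl}A_{i,j}(\vw^{(i)}-\vw^{(j)})$. The kernel of this operator consists of the stacks of identical vectors, and its other eigenvalues are at least $\lambda$.

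\subsection{Generalized Total Variation Minimization}
\label{sec:gtv}

Given $\alpha>0$, GTVMin delivers
\begin{equation}
\label{eq:gtv}
\{\wh^{(i)}\}_{i\in\nodes}\in\argmin_{\{\vw^{(i)}\}}\ \sum_{i\in\nodes}L_i(\vw^{(i)})+\alpha\sum_{\{i,j\}\in\edges}A_{i,j}\nm{\vw^{(i)}-\vw^{(j)}}^2.
\end{equation}
We assume that the minimum is finite and attained. Our upper bounds hold for every solution. With $\wt^{(i)}:=\wh^{(i)}-(1/|\cl|)\sum_{j\in\cl}\wh^{(j)}$, we define the \emph{deviation} and the \emph{node-wise error} of a cluster as
\begin{equation}
D_\cl:=\sum_{i\in\cl}\nm{\wt^{(i)}}^2,\qquad x_\cl:=\max_{i\in\cl}\nm{\wh^{(i)}-\wb^{(\cl)}}.
\end{equation}
In this notation, \cite[Thm.~1]{Jung} states that Assumption~\ref{as:cluster} implies
\begin{equation}
\label{eq:jung}
D_\cl\leq\frac{\varepsilon+2\alpha\beta(\nm{\wb}^2+R^2)}{\alpha\lambda}\qquad\text{for any }R\geq\max_{j\notin\cl}\nm{\wh^{(j)}}.
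\end{equation}
In place of $R$, we use a number $\rho\geq0$ such that
\begin{equation}
\label{eq:rho}
\nm{\wh^{(j)}-\wb}\leq\rho\quad\text{for all }j\notin\cl\text{ that have a neighbour in }\cl.
\end{equation}
One valid choice is $\rho=\nm{\wb}+R$, for which $\rho^2\leq2(\nm{\wb}^2+R^2)$.

\section{Main Results}
\label{sec:main}

A node can stay away from its neighbours in the cluster only if its loss or its boundary edges pull on it. When the curvature is bounded, a strong pull entails a large contribution to the objective \eqref{eq:gtv}. Accounting for this contribution improves \eqref{eq:jung}.

\begin{theorem}
\label{thm:dev}
If $\cl$ satisfies Assumption~\ref{as:cluster}, then
\begin{equation}
\label{eq:dev}
D_\cl\leq\theta\,\frac{\varepsilon+\alpha\beta\rho^2}{\alpha\lambda},\qquad\text{where }\ \theta:=\frac{M+2\alpha b}{M+2\alpha b+2\alpha\lambda}
\end{equation}
and $\theta:=1$ for $M=\infty$. The bound also holds with $\varepsilon+\alpha\beta\rho^2$ replaced by the optimal value of \eqref{eq:gtv}.
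\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:proof1}.
\end{proof}

Since $\theta\leq1$, Theorem~\ref{thm:dev} implies \eqref{eq:jung}. For finite $M$ it gives
\[
D_\cl\leq\frac{1}{\lambda^2}\Big(\frac{M}{2\alpha}+b\Big)\Big(\frac{\varepsilon}{\alpha}+\beta\rho^2\Big).
\]
The decay in the connectivity is therefore $\lambda^{-2}$ instead of $\lambda^{-1}$. The term that persists for large $\alpha$ falls from order $\beta\rho^2/\lambda$ to at most $b\beta\rho^2/\lambda^2$. For $\cl=\nodes$ we obtain $M\varepsilon/(2\alpha^2\lambda^2)$. In this boundary-free case, the rate is known for convex losses \cite[Thm.~1, Lemma~1]{Yuan}.

We turn to the full estimation error. For a cluster that satisfies Assumption~\ref{as:convex}, define
\begin{equation}
\label{eq:aeta}
a_\cl:=\Big(\sqrt{6K}+\frac{\ln N}{2}\Big)\frac{\delta}{\alpha\lambda},\qquad
\eta_\cl:=\frac{8\alpha\bar b}{\mu}+\frac{12K\bar b+b\ln N}{\lambda}.
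\end{equation}
The first quantity accounts for heterogeneity within the cluster, and the second for the influence of the nodes outside.

\begin{theorem}
\label{thm:err}
(i) If $\cl$ satisfies Assumption~\ref{as:convex} and $\eta_\cl\leq1/2$, then
\begin{equation}
\label{eq:local}
x_\cl\leq a_\cl+\eta_\cl\,\rho.
\end{equation}
(ii) Let $\nodes$ be partitioned into clusters that satisfy the conditions of (i), each with its own parameters. Call two clusters adjacent if an edge joins them, and let $\operatorname{dist}$ be the resulting hop distance. Let $\Delta_\cl\geq0$ bound $\nm{\wb^{(\cl)}-\wb^{(\cl')}}$ for all $\cl'$ adjacent to $\cl$. Then every cluster of the partition satisfies
\begin{equation}
\label{eq:global}
x_\cl\leq\sum_{k=0}^{\infty}2^{-k}\max_{\cl':\,\operatorname{dist}(\cl,\cl')\leq k}\big(a_{\cl'}+\eta_{\cl'}\Delta_{\cl'}\big)
\leq2\max_{\cl'}\big(a_{\cl'}+\eta_{\cl'}\Delta_{\cl'}\big).
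\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:proof2}.
\end{proof}

The bound \eqref{eq:global} contains neither $R$ nor $\rho$, and the influence of other clusters decays exponentially with their distance. It covers the error of the cluster-wise average, which is at most $x_\cl$. Through the triangle inequality, it also supplies a value of $\rho$ for Theorem~\ref{thm:dev}. For a single cluster with local gradients of comparable size, the node-wise bound in \cite[Cor.~1]{Yuan} grows like $K\sqrt N$, whereas $a_\cl$ grows like $\sqrt K+\ln N$.

Theorem~\ref{thm:err} also yields exact recovery of the partition. Let $\Delta_{\min}$ be the smallest distance between the vectors $\wb^{(\cl)}$ of two different clusters. If $\max_\cl(a_\cl+\eta_\cl\Delta_\cl)<\Delta_{\min}/8$, every node has error below $\Delta_{\min}/4$. Hence
\[
i\text{ and }j\text{ lie in the same cluster}\iff\nm{\wh^{(i)}-\wh^{(j)}}<\Delta_{\min}/2.
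\]

To illustrate the gain, take unit weights and clusters that are cliques of $N$ nodes, each node having $b\geq1$ boundary edges. Then $\lambda=N$ and $\beta=Nb$. The right-hand side of \eqref{eq:jung} is at least $2bR^2$, so it cannot exclude that a node deviates by $R$, even for $b=1$. Now fix $M,\mu,\delta,\Delta_\cl$ and $\Delta_{\min}>0$, let $b=o(N/\ln N)$, and choose $\alpha=\sqrt{\ln N/(bN)}$. Then \eqref{eq:global} gives $x_\cl=O(\sqrt{b\ln N/N})$, and the partition is recovered exactly for large $N$.

Our last theorem shows that the orders of \eqref{eq:dev} and \eqref{eq:global} cannot be improved. An \emph{instance} for given parameter values consists of a graph, losses and a solution of \eqref{eq:gtv} for which these values are valid in the sense of Section~\ref{sec:problem}.

\begin{theorem}
\label{thm:lower}
Let $d=2$, and let all parameters below be positive.

(i) For any $\alpha,\lambda,\varepsilon,\rho$, any $M\leq\infty$ and any $b\leq\beta$, the supremum of $D_\cl$ over linear regression instances is at least $1/72$ times the bound \eqref{eq:dev}.

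(ii) If $\beta=2b$ and $4\alpha^2b^2\rho^2/M\leq\varepsilon\leq\alpha(\theta\lambda-\beta)\rho^2$, then an instance with non-convex losses attains \eqref{eq:dev} with equality. This includes $M=\infty$.

(iii) Fix $\alpha,\lambda,\mu,M,\delta,\Delta$, $\bar b=b$ and $N\geq3$, with $K\geq2$. Let $a,\eta$ be given by \eqref{eq:aeta}, and suppose $\eta\leq1/2$. Over linear regression instances that consist of two clusters, both satisfying Assumption~\ref{as:convex} with these parameters and $\Delta_\cl=\Delta$,
\[
\frac{a+\eta\Delta}{100}\leq\sup x_\cl\leq2(a+\eta\Delta).
\]
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:proof3}.
\end{proof}

Part (ii) with $M=\infty$ shows that the order of \eqref{eq:jung} cannot be improved for all losses at once, so a factor like $\theta$ must depend on the losses. By part (iii), every term in \eqref{eq:aeta} is needed, including the logarithms and the two different powers of $K$. These are worst-case statements about GTVMin. They do not limit other CFL methods, and we make no claim about $x_\cl$ when $\eta_\cl>1/2$.

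\section{Proof of Theorem \ref{thm:dev}}
\label{sec:proof1}

As in \cite{Jung}, we freeze the nodes outside $\cl$ and compare the solution with the constant choice $\wb$. We then retain the terms that \cite{Jung} discards. They are estimated by the standard fact that a non-negative smooth function dominates its squared gradient, which is also used in \cite{Yuan}.

Put $h:=M/(2\alpha)$ and $\kappa:=h+b$, so that $\theta=\kappa/(\kappa+\lambda)$ for finite $M$. For $i\in\cl$ and $\vw=(\vw^{(i)})_{i\in\cl}$, define
\begin{equation}
\label{eq:Phi}
\psi_i(\vv):=\frac{L_i(\vv)}{\alpha}+\sum_{j\notin\cl}A_{i,j}\nm{\vv-\wh^{(j)}}^2\geq0,\qquad
\Phi(\vw):=\sum_{i\in\cl}\psi_i(\vw^{(i)})+\vw^T\mL\vw.
\end{equation}
The function $\alpha\Phi$ collects all terms of \eqref{eq:gtv} that involve a node of $\cl$. Therefore $\wh:=(\wh^{(i)})_{i\in\cl}$ minimizes $\Phi$. Evaluating $\Phi$ at $\vw^{(i)}=\wb$ and using Assumption~\ref{as:cluster} and \eqref{eq:rho} gives
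\begin{equation}
\label{eq:budget}
\Phi(\wh)\leq E:=\varepsilon/\alpha+\beta\rho^2.
\end{equation}
Moreover, $\alpha\Phi(\wh)$ is at most the optimal value of \eqref{eq:gtv}, because the remaining terms are non-negative. Both claims thus follow once we show $\Phi(\wh)\geq\lambda D_\cl/\theta$. For $M=\infty$ this holds since $\Phi(\wh)\geq\wh^T\mL\wh\geq\lambda D_\cl$.

Let $M<\infty$. By \eqref{eq:curv} and $b_i\leq b$, there are vectors $\vp^{(i)}$ with
\begin{equation}
\label{eq:major}
0\leq\psi_i(\wh^{(i)}+\vv)\leq\psi_i(\wh^{(i)})+2\vv^T\vp^{(i)}+\kappa\nm{\vv}^2\quad\text{for all }\vv\in\mathbb{R}^d.
\end{equation}
Stack them into $\vp$. For every stacked perturbation $\vu$, optimality of $\wh$ gives
\[
0\leq\Phi(\wh+\vu)-\Phi(\wh)\leq2\vu^T(\vp+\mL\wh)+\kappa\nm{\vu}^2+\vu^T\mL\vu.
\]
The linear term must vanish, so $\vp=-\mL\wh$. The choice $\vv=-\vp^{(i)}/\kappa$ in \eqref{eq:major} shows that $\psi_i(\wh^{(i)})\geq\nm{\vp^{(i)}}^2/\kappa$. Summing over $i$ and expanding $\wh$ in eigenvectors of $\mL$, we obtain
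\[
\Phi(\wh)\geq\wh^T\big(\mL+\mL^2/\kappa\big)\wh\geq\big(\lambda+\lambda^2/\kappa\big)D_\cl=\lambda D_\cl/\theta.
\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:err}}
\label{sec:proof2}

We bound the deviation and the error of the average in terms of $x:=x_\cl$, and then bound $x$ in terms of these two. For $i\in\cl$, let
\[
\ve^{(i)}:=\wh^{(i)}-\wb,\qquad \vg^{(i)}:=\nabla L_i(\wh^{(i)}),\qquad \vxi^{(i)}:=\nabla L_i(\wb).
\]
With $\bar\ve:=\avg\ve^{(i)}$ we have $\ve^{(i)}=\bar\ve+\wt^{(i)}$. Put $s_\parallel:=\nm{\bar\ve}$ and $s_\perp:=\sqrt{D_\cl/|\cl|}$. The zero-gradient condition for \eqref{eq:gtv} at $i\in\cl$ reads
\begin{equation}
\label{eq:stat}
\frac{\vg^{(i)}}{2\alpha}+(\mL\ve)^{(i)}+b_i\ve^{(i)}=\vr^{(i)}:=\sum_{j\notin\cl}A_{i,j}(\wh^{(j)}-\wb),\qquad\nm{\vr^{(i)}}\leq b_i\rho.
\end{equation}
Convexity and \eqref{eq:growth} give, respectively,
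\begin{equation}
\label{eq:mono}
(\vg^{(i)})^T\ve^{(i)}\geq(\vxi^{(i)})^T\ve^{(i)}\qquad\text{and}\qquad\avg\vxi^{(i)}=\mathbf{0}.
\end{equation}
We will use twice that $s^2\leq ps+q$ with $p,q\geq0$ implies $s\leq p+\sqrt q$.

\emph{Step 1: the deviation.} Take the inner product of \eqref{eq:stat} with $\ve^{(i)}$ and average over $\cl$. By \eqref{eq:mono},
\[
\avg(\vg^{(i)})^T\ve^{(i)}\geq\avg(\vxi^{(i)})^T\wt^{(i)}\geq-\delta s_\perp.
\]
Dropping the non-negative terms $b_i\nm{\ve^{(i)}}^2$, we get $\lambda s_\perp^2\leq\delta s_\perp/(2\alpha)+\bar b\rho x$. Hence
\begin{equation}
\label{eq:step1}
s_\perp\leq\frac{\delta}{2\alpha\lambda}+\sqrt{\frac{\bar b\rho x}{\lambda}}.
\end{equation}

\emph{Step 2: the average.} The Laplacian terms in \eqref{eq:stat} sum to zero over $\cl$, so $\nm{\avg\vg^{(i)}}\leq2\alpha\bar b(\rho+x)$. We treat $\avg\vg^{(i)}$ as an inexact gradient of the pooled loss, a device from distributed optimization \cite{Jakovetic}. Since $\wb+\bar\ve=\wh^{(i)}-\wt^{(i)}$, smoothness and then convexity yield
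\[
L_i(\wb+\bar\ve)\leq L_i(\wh^{(i)})-(\vg^{(i)})^T\wt^{(i)}+\tfrac M2\nm{\wt^{(i)}}^2
\leq L_i(\wb)+(\vg^{(i)})^T\bar\ve+\tfrac M2\nm{\wt^{(i)}}^2.
\]
Averaging and using \eqref{eq:growth} gives $\frac\mu2s_\parallel^2\leq2\alpha\bar b(\rho+x)s_\parallel+\frac M2s_\perp^2$. Hence
\begin{equation}
\label{eq:step2}
s_\parallel\leq\frac{4\alpha\bar b}{\mu}(\rho+x)+\sqrt K\,s_\perp.
\end{equation}

\emph{Step 3: single nodes.} We combine a discrete Kato inequality (cf.\ \cite{Dodziuk}) with the usual spectral estimate for a random walk (cf.\ \cite{Levin}). Let $\vu\in\mathbb{R}^{|\cl|}$ have the entries $u_i:=\nm{\ve^{(i)}}$. If $u_i>0$, then $(\ve^{(i)})^T(\ve^{(i)}-\ve^{(j)})/u_i\geq u_i-u_j$ by the Cauchy--Schwarz inequality. With \eqref{eq:stat} and \eqref{eq:mono}, this gives
\[
(\mL\vu)_i\leq\frac{(\ve^{(i)})^T(\mL\ve)^{(i)}}{u_i}\leq\zeta:=\frac{\delta}{2\alpha}+b\rho.
\]
If $u_i=0$, then $(\mL\vu)_i\leq0\leq\zeta$ as well.

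For $t\geq0$, the matrix $\mP_t:=\exp(-t\mL)$ is symmetric, has non-negative entries and has unit row sums. The identity $\vu=\mP_t\vu+\int_0^t\mP_\tau\mL\vu\,d\tau$ therefore implies $u_i\leq(\mP_t\vu)_i+t\zeta$. For $t=(\ln N)/(2\lambda)$, the spectral decomposition of $\mL$ gives
\[
\sum_{j\in\cl}(\mP_t)_{i,j}^2=(\mP_{2t})_{i,i}\leq\frac1{|\cl|}+\exp(-2\lambda t)\leq\frac{2}{|\cl|}.
\]
From $u_j\leq s_\parallel+\nm{\wt^{(j)}}$ and the Cauchy--Schwarz inequality, we get $(\mP_t\vu)_i\leq s_\parallel+\sqrt2\,s_\perp$. Thus
\begin{equation}
\label{eq:step3}
x\leq s_\parallel+\sqrt2\,s_\perp+\frac{\ln N}{2\lambda}\Big(\frac{\delta}{2\alpha}+b\rho\Big).
\end{equation}

\emph{Step 4: proof of (i).} Insert \eqref{eq:step2} into \eqref{eq:step3}, use $\sqrt K+\sqrt2\leq\sqrt{6K}$, and then insert \eqref{eq:step1}. The result is
\[
x\leq\frac{4\alpha\bar b}{\mu}(\rho+x)+\frac{\sqrt{6K}\,\delta}{2\alpha\lambda}+\sqrt{\frac{6K\bar b\rho x}{\lambda}}+\frac{\ln N}{2\lambda}\Big(\frac{\delta}{2\alpha}+b\rho\Big).
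\]
The third term is at most $x/4+6K\bar b\rho/\lambda$, and $4\alpha\bar b/\mu\leq\eta_\cl/2\leq1/4$. Hence $x\leq x/2+(a_\cl+\eta_\cl\rho)/2$, which is \eqref{eq:local}.

\emph{Step 5: proof of (ii).} Let $X_k$ and $c_k$ be the maxima of $x_{\cl'}$ and of $a_{\cl'}+\eta_{\cl'}\Delta_{\cl'}$, respectively, over all $\cl'$ with $\operatorname{dist}(\cl,\cl')\leq k$. For each such $\cl'$, condition \eqref{eq:rho} holds with $\rho=\Delta_{\cl'}+X_{k+1}$. Part (i) then gives $X_k\leq c_k+X_{k+1}/2$. As there are finitely many clusters, the sequence $X_k$ is bounded. Iterating yields $x_\cl=X_0\leq\sum_{k\geq0}2^{-k}c_k$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}
\label{sec:proof3}

We construct explicit instances. Unless stated otherwise, $\cl$ induces a complete graph with weights $\lambda/|\cl|$, so that $\mL$ multiplies vectors of zero average by $\lambda$. When $|\cl|$ is even, $\sigma_i\in\{\pm1\}$ are signs that sum to zero over $\cl$. We write vectors in $\mathbb{R}^2$ as pairs $\vv=(v_1,v_2)$, and keep the notation $h,\kappa,E,\psi_i,\Phi$ of Section~\ref{sec:proof1}.

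\subsection{Part (i)}

We take $\wb=\mathbf{0}$. Each $i\in\cl$ with $b_i>0$ gets one outside neighbour, which has no other edge. We may prescribe the learnt parameters $\vz^{(i)}$ of this neighbour. Indeed, let $\wh$ minimize $\Phi$ for the prescribed values, and give the neighbour the least-squares loss $\alpha\nm{\vv-\vz^{(i)}-b_i(\vz^{(i)}-\wh^{(i)})}^2$. The gradient of the convex objective \eqref{eq:gtv} then vanishes at these parameters.

Put $\varepsilon':=\varepsilon/\alpha$ and $\nu:=\min\{\lambda,\max\{h,b\}\}$. Since $\theta\leq\min\{1,\kappa/\lambda\}\leq2\nu/\lambda$, the bound \eqref{eq:dev} is at most $4\nu\max\{\varepsilon',\beta\rho^2\}/\lambda^2$. It therefore suffices to show
\begin{equation}
\label{eq:targets}
\sup D_\cl\geq\frac{\nu\varepsilon'}{18\lambda^2}\qquad\text{and}\qquad\sup D_\cl\geq\frac{\nu\beta\rho^2}{18\lambda^2}.
\end{equation}
We have $\nu\leq h$ or $\nu\leq b$. The curvature bound requires the Hessian of $L_i/\alpha$ to have norm at most $2h$.

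\emph{Case $\nu\leq h$.} For the first inequality, take two nodes without boundary edges and $L_i(\vv)=\alpha\nu(v_1-\sigma_ir)^2$, where $2\nu r^2=\varepsilon'$. A solution is $\wh^{(i)}=(\sigma_i\nu r/(\nu+\lambda),0)$, so $D_\cl=\nu\varepsilon'/(\nu+\lambda)^2\geq\nu\varepsilon'/(4\lambda^2)$.

For the second inequality, let $|\cl|$ be even, $b_i=b':=\beta/|\cl|$ and $\vz^{(i)}=(\rho,0)$. Set
\[
L_i(\vv)=\frac{\alpha\nu}{2}(\phi v_1-\sigma_iv_2)^2,\qquad
\phi^2:=\frac{b'}{\gamma},\qquad\gamma:=\frac{\nu\lambda'}{\nu+2\lambda'},\qquad\lambda':=\lambda+b'.
\]
For large $|\cl|$ we have $b'\leq b$ and $\phi^2\leq1$, so the instance is valid. The minimizer of $\Phi$ is unique, and by symmetry it has the form $(t,\sigma_is)$. On such vectors,
\[
\Phi/|\cl|=\tfrac\nu2(\phi t-s)^2+\lambda's^2+b'(t-\rho)^2.
\]
Minimizing over $s$ gives $s=\nu\phi t/(\nu+2\lambda')$ and leaves $\gamma\phi^2t^2+b'(t-\rho)^2$, so $t=\rho/2$. As $|\cl|\to\infty$,
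\[
D_\cl=|\cl|s^2=\frac{\nu\beta\rho^2}{4\lambda'(\nu+2\lambda')}\ \longrightarrow\ \frac{\nu\beta\rho^2}{4\lambda(\nu+2\lambda)}\geq\frac{\nu\beta\rho^2}{12\lambda^2}.
\]

\emph{Case $\nu\leq b$.} Put $k:=2\lceil\beta/(2\nu)\rceil$ and $b':=\beta/k$. Since $\nu\leq\beta$, we have $\nu/2\leq b'\leq\nu$. For the second inequality, take $k$ nodes with zero loss, $b_i=b'$ and $\vz^{(i)}=(\sigma_i\rho,0)$. Then $\wh^{(i)}=b'\vz^{(i)}/(b'+\lambda)$, so $D_\cl=b'\beta\rho^2/(b'+\lambda)^2\geq\nu\beta\rho^2/(8\lambda^2)$.

For the first inequality, take $k$ nodes with zero loss, $b_i=b'$ and $\vz^{(i)}=\mathbf{0}$. Add $l$ cluster nodes with $b_i=0$ and $L_i(\vv)=(\alpha\beta/l)(v_1-r)^2$, where $\beta r^2=\varepsilon'$. The curvature bound holds for large $l$. By uniqueness and symmetry, the minimizer of $\Phi$ equals $(t,0)$ on the first group and $(s,0)$ on the second. On such vectors,
\[
\Phi=\beta t^2+c(s-t)^2+\beta(s-r)^2,\qquad c:=\frac{\lambda kl}{k+l}.
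\]
At the minimum, $s-t=\beta r/(2c+\beta)$. As $l\to\infty$,
\[
D_\cl=\frac c\lambda(s-t)^2\ \longrightarrow\ \frac{b'\varepsilon'}{(2\lambda+b')^2}\geq\frac{\nu\varepsilon'}{18\lambda^2}.
\]
This proves \eqref{eq:targets} in both cases.

\subsection{Part (ii)}

The hypothesis gives $E\leq\theta\lambda\rho^2$. Take $\cl=\{1,2\}$, $\wb=\mathbf{0}$, $b_i=b$ and
\[
\vz^{(i)}=\big(\sqrt{\rho^2-s^2},\,\sigma_is\big),\qquad s^2:=\frac{E}{2\theta\lambda}\leq\frac{\rho^2}{2}.
\]
Node $i$ has one outside neighbour, whose loss is $0$ at $\vz^{(i)}$ and $\alpha(E+1)$ elsewhere. Any solution with objective value at most $\alpha E$ assigns $\vz^{(i)}$ to this neighbour. For finite $M$, let
\[
L_i(\vv)=\alpha\min\Big\{\frac{\varepsilon}{2\alpha}-\frac{b^2\rho^2}{h}+h\nm{\vv+(b/h)\vz^{(i)}}^2,\ \ h\nm{\vv-\vz^{(i)}}^2\Big\}.
\]
This loss is non-negative by the lower bound on $\varepsilon$. It has curvature at most $M$, and $L_i(\mathbf{0})\leq\varepsilon/2$. Expanding the squares gives
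\[
\psi_i(\vv)=\min\big\{E/2+\kappa\nm{\vv}^2,\ \kappa\nm{\vv-\vz^{(i)}}^2\big\}.
\]
For any centres $\vp^{(1)},\vp^{(2)}$, the function $\kappa\sum_i\nm{\vw^{(i)}-\vp^{(i)}}^2+\frac\lambda2\nm{\vw^{(1)}-\vw^{(2)}}^2$ has minimum $\frac{\theta\lambda}{2}\nm{\vp^{(1)}-\vp^{(2)}}^2$. Its minimizer satisfies $\vw^{(1)}-\vw^{(2)}=\theta(\vp^{(1)}-\vp^{(2)})$.

We minimize $\Phi$ separately for each choice of branches of $\psi_1$ and $\psi_2$. Two first branches give the value $E$. A mixed choice gives $E/2+\theta\lambda\rho^2/2\geq E$. Two second branches give $2\theta\lambda s^2=E$. The last choice therefore yields a solution of \eqref{eq:gtv}, and its deviation is $D_\cl=2\theta^2s^2=\theta E/\lambda$. This is equality in \eqref{eq:dev}.

For $M=\infty$, let $L_i$ equal $\varepsilon/2$ at $\mathbf{0}$, $0$ at $\vz^{(i)}$ and $\alpha(E+1)$ elsewhere. The same three values arise with $\theta=1$, and $\wh^{(i)}=\vz^{(i)}$ attains equality.

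\subsection{Part (iii)}

The upper bound is \eqref{eq:global}. For the lower bound, take $\wb=(-\Delta/2,0)$ and, up to additive constants,
\[
L_i(\wb+\vv)=\tfrac12\vv^T\mH_i\vv+\vv^T\vxi^{(i)}\quad\text{for }i\in\cl,
\]
where $\mathbf{0}\preceq\mH_i\preceq M\mI$, $\avg\mH_i\succeq\mu\mI$, $\avg\vxi^{(i)}=\mathbf{0}$ and $\nm{\vxi^{(i)}}\leq\delta$. The second cluster is a copy of $\cl$ with the losses $\vv\mapsto L_i(-\vv)$. Each node is joined to its copy with weight $b'\in\{0,b\}$.

The objective \eqref{eq:gtv} has a positive definite Hessian, because both clusters are connected and $\avg\mH_i\succeq\mu\mI$. Its unique solution therefore assigns $-\wh^{(i)}$ to the copy of $i$, and the errors $\ve^{(i)}=\wh^{(i)}-\wb$ are characterized by
\begin{equation}
\label{eq:mirror}
\vxi^{(i)}+\mH_i\ve^{(i)}+2\alpha(\mL\ve)^{(i)}=2\alpha b'\big((\Delta,0)-2\ve^{(i)}\big).
\end{equation}
If $\mH_i$ is singular, $L_i$ need not be a least-squares loss. However, replacing each $\mH_i$ by $(1-\tau)\mH_i+\tau M\mI$ with $0<\tau<1$ preserves the above conditions and gives least-squares losses, for suitable additive constants. The solution is continuous at $\tau=0$. So $x:=x_\cl$ is a lower bound on the supremum in each of the following three constructions.

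\emph{Two-node clusters.} Let $\phi:=\sqrt{2/K}\leq1$ and $\delta'\in\{0,\delta\}$. Take $\mH_i=\frac M2\vp^{(i)}(\vp^{(i)})^T$ with $\vp^{(i)}=(\phi,-\sigma_i)$, and $\vxi^{(i)}=(0,-\sigma_i\delta')$. Then $\mH_i\preceq M\mI$ and $\avg\mH_i=\operatorname{diag}(\mu,M/2)\succeq\mu\mI$. For $\ve^{(i)}=(t,\sigma_is)$, the system \eqref{eq:mirror} becomes
\[
\tfrac M2\phi(\phi t-s)+4\alpha b't=2\alpha b'\Delta,\qquad 2\alpha(\lambda+2b')s-\tfrac M2(\phi t-s)=\delta'.
\]
With $b'=0$ and $\delta'=\delta$, we get $\phi t=s=\delta/(2\alpha\lambda)$. Since $x\geq t$,
\begin{equation}
\label{eq:low1}
7x\geq\frac{\sqrt{6K}\,\delta}{\alpha\lambda}.
\end{equation}
With $b'=b$ and $\delta'=0$, we get
\[
t=\frac{y\Delta}{2(1+y)},\qquad y:=\frac{4\alpha b}{\mu}+\frac{Kb}{\lambda+2b}.
\]
The conditions $\eta\leq1/2$ and $K\geq2$ imply $y\leq1/4$ and $b\leq\lambda/48$. Hence $t\geq\frac25y\Delta$ and $\lambda+2b\leq\frac{25}{24}\lambda$, which gives
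\begin{equation}
\label{eq:low2}
32x\geq\Big(\frac{8\alpha b}{\mu}+\frac{12Kb}{\lambda}\Big)\Delta.
\end{equation}

\emph{Tree clusters.} Let $T:=\lfloor\log_2(N+1)\rfloor-1\geq1$, so that $(\ln N)/2.1\leq T\leq1.5\ln N$. Let $\cl$ be a complete binary tree of depth $T$ with edge weights $6\lambda$. It has $2^{T+1}-1\leq N$ nodes. In addition, join all pairs of leaves by edges of weight $W$.

We first check that $\lambda_2(\mL)\geq\lambda$ for large $W$. For the values $u_p,u_c$ of a vector $\vu$ at a parent and its child,
\[
(u_p-u_c)^2\geq(1-1/\sqrt2)\,u_p^2-(\sqrt2-1)\,u_c^2.
\]
If $\vu$ vanishes on the leaves, summing over the tree edges gives $\sum(u_p-u_c)^2\geq(3-2\sqrt2)\nm{\vu}^2$. The same inequality holds if $\vu$ has zero average and is constant on the leaves, since subtracting that constant cannot decrease $\nm{\vu}$. Suppose that $\lambda_2(\mL)<\lambda$ along a sequence $W\to\infty$. The corresponding unit eigenvectors have a limit point that has zero average, is constant on the leaves and satisfies $\sum(u_p-u_c)^2\leq1/6$. This contradicts $3-2\sqrt2>1/6$.

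Now take $b'=b$. On inner nodes, set $\mH_i=\mathbf{0}$ and $\vxi^{(i)}=(-\delta,0)$. On leaves, set $\mH_i=M\mI$ and $\vxi^{(i)}=((1-2^{-T})\delta,0)$. The $\vxi^{(i)}$ sum to zero. More than half of the nodes are leaves, so $\avg\mH_i\succeq\mu\mI$. By \eqref{eq:mirror}, the first coordinate of $(\mL\ve)^{(i)}$ at each inner node is at least
\[
\omega:=\frac{\delta}{2\alpha}+b\Delta-2bx.
\]
Let $t_k$ be the average first coordinate of $\ve^{(i)}$ over the nodes of depth $k$. Summing over all nodes of depth at most $k<T$ gives
\[
6\lambda\,2^{k+1}(t_k-t_{k+1})\geq(2^{k+1}-1)\,\omega.
\]
If $\omega\geq0$, it follows that $2x\geq t_0-t_T\geq T\omega/(12\lambda)$. If $\omega<0$, the inequality $2x\geq T\omega/(12\lambda)$ is trivial. Rearranging,
\[
\Big(1+\frac{Tb}{12\lambda}\Big)x\geq\frac{T}{24\lambda}\Big(\frac{\delta}{2\alpha}+b\Delta\Big).
\]
From $\eta\leq1/2$ and $T\leq1.5\ln N$ we get $Tb/(12\lambda)\leq1/16$. Together with $T\geq(\ln N)/2.1$, this yields
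\begin{equation}
\label{eq:low3}
54x\geq\frac{\ln N}{\lambda}\Big(\frac{\delta}{2\alpha}+b\Delta\Big).
\end{equation}
The right-hand sides of \eqref{eq:low1}, \eqref{eq:low2} and \eqref{eq:low3} add up to $a+\eta\Delta$. Hence $93\sup x_\cl\geq a+\eta\Delta$. \hfill$\square$

\end{document}
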